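# LIMITS OF SINGLE-NEURON LP AND SDP VERIFICATION OF NN SOLUTION FEASIBILITY FOR NETWORKS OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural network (NN) that predicts solutions or interior points of a parametric problem can be certified feasible for all inputs by solving a convex relaxation. When the test fails, one may hope that a larger or better trained network would pass. We prove limits on this hope that hold for every depth, width and continuous activation. They concern the standard linear (LP) and semidefinite (SDP) relaxations, in which activations are described one neuron at a time, intermediate bounds come from the relaxation, and there is no branching on neurons.

Some network passes the LP test if and only if an affine map is feasible. A network that passes the SDP test remains feasible when its inputs are replaced by noncommuting matrices. For jointly convex constraints solvable on $[-1,1]^d$, the largest concentric box that can always be certified therefore has radius exactly $1/d$ for the LP and $1/\sqrt d$ for the SDP. The extremal family has $2^d$ constraints.

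We also give an explicit system $Ax=\theta$, $\|x\|_\infty\le\tau$ with only $d^2$ variables. A network of logarithmic depth solves it on the whole cube with $\tau=4$, yet no network passes the SDP test unless $\tau\ge d^{1/4}$. This is tight within a factor of two. Finally, on a box, two additional linear cuts per neuron and fewer than $2^d$ neurons suffice to certify every family that any convex relaxation of the network can certify.

## 1 INTRODUCTION

NNs can solve parametric optimization problems quickly, but safety-critical applications need their outputs to be feasible for every admissible input. *Bisection Projection* (BP) obtains feasibility over general compact sets by moving an infeasible prediction toward an interior point. A second network, the IPNN, supplies that point. The guarantee thus rests on the IPNN being *universally valid*, meaning feasible on the whole input domain.

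Theorem 1 of (BP) gives two sufficient conditions for universal validity. One needs a covering of the input domain, whose size is exponential in the dimension. The other solves a convex relaxation of the network. The authors note that these conditions do not work for all constraint sets, and they ask for more general ones.

A relaxation can certainly be loose on a given network. However, the designer of an IPNN may choose any feasible map and any network representing it. The relevant question is **for which constraints there exists any network that passes the test.**

We study this question for single-neuron LP and SDP relaxations with self-derived bounds and no branching on neurons, as defined in Sec. 3. Our contributions are as follows.

▷ In Sec. 4, we show that an LP certificate exists exactly when an affine map is feasible. We also show that an SDP certificate extends to matrix inputs, and hence yields a feasible affine map on every ellipsoid in the input domain.

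▷ In Sec. 5, we determine the exact worst-case certifiable radius of both tests for jointly convex constraints on a box. We prove a $\Theta(d^{1/4})$ loss for the SDP on a linear family of polynomial size, and a superexponential lower bound for covering its domain by certifiable boxes. We then give a linear test that avoids these barriers, using up to $2^d$ neurons.

▷ In Sec. 6, we present a problem with two parameters and one variable. One ReLU solves it with margin $0.4$, and no network of any size passes either test.

To our knowledge, these are the first impossibility results for the standard SDP verifier that hold for all networks with no bound on their size.

## 2 Related Work

**Verified feasibility.** Worst-case violations of NN solvers are bounded in (VQLC20; ZPCL23; BP). Common relaxations are linear (ZWC+18; SYZ+19) or semidefinite (RSL18; FMP20; BKLZ21). Recent work makes SDP-based bounds scale to larger networks (CLZZ26).

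**Limits for a given network.** The best single-neuron LP is identified in (SYZ+19), and tightness of the SDP is analyzed in (Zha20). Difficult verification instances are constructed in (TAH+26). These results leave open whether another network would pass.

**Expressivity under relaxation.** Interval arithmetic can approximately certify the range of any continuous function on boxes, given a suitable network (BMV20). Feasibility is different because it relates the output to the input. The closest negative result is (BMMV24): no ReLU network that encodes the maximum of two numbers is analyzed precisely by single-neuron LP relaxations. Multi-neuron relaxations escape that obstruction (MZV24).

Table 1: Limitations of single-neuron relaxations.

| Work | Networks covered | LP | SDP |
|---|---|---|---|
| (SYZ+19) | a given network | ✓ | |
| (Zha20) | a given network | | ✓ |
| (BMMV24) | all ReLU encodings of one function | ✓ | |
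| This paper | all networks, whatever they compute | ✓ | ✓ |

**Ideas used here.** Affine decision rules are classical in robust optimization (BGGN04; BG12). Theorem 1 parallels the observation in control theory that a sector of nonlinearities contains linear gains.

The fact that semidefinite relaxations admit noncommuting solutions underlies (Tsi80; HKM13). The constants $1/\sqrt d$ and $1/d$ are known thresholds for matrix convex sets and joint measurability (PSS18; BN18; BJN22). Their role in NN verification is what we add.

Theorem 4 adapts an example showing that the trace norm fails Pisier's property $(\alpha)$ (Pis78). It also uses iterated truncation (HM07; LV10) and a small sample space (ABI86). The cuts in Theorem 5 are special cases of those in (AHM+20), and its network implements the classical north-west corner rule.

## 3 Setting and Open Issue

We consider constraint sets $\mathcal C_\theta\subseteq\mathbb R^n$ indexed by $\theta\in\mathbb R^d$, and a nonempty compact convex input domain $\Theta$. Let
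$$\mathcal G=\{(\theta,x):x\in\mathcal C_\theta\}.$$
The family is *jointly convex* if $\mathcal G$ is convex. We assume this only where stated. A map $\psi$ is *feasible on* $\Theta$ if $\psi(\theta)\in\mathcal C_\theta$ for all $\theta\in\Theta$.

**Networks.** A network has neurons $y_j=\sigma_j(a_j)$ for $j=1,\dots,s$. Each $\sigma_j:\mathbb R\to\mathbb R$ is continuous, and $a_j$ is affine in $(\theta,y_1,\dots,y_{j-1})$. The output $x$ is affine in $(\theta,y)$. This allows skip connections, identity neurons, unused neurons and completion of linear equalities.

The verifier assigns each neuron a compact interval $I_j$. We write $\Gamma_j=\{(t,\sigma_j(t)):t\in I_j\}$.

**Definition 3.1 (Single-neuron relaxations).** The *LP relaxation* consists of all $(\theta,y)$ with $\theta\in\Theta$ and $(a_j,y_j)\in\operatorname{conv}\Gamma_j$ for every $j$.

The *SDP relaxation* consists of all linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most two in $(\theta,y)$ such that:

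- **(S1)** $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}p^2\ge0$ for every affine $p$;
- **(S2)** $\tilde{\mathbb E}\theta\in\Theta$;
- **(S3)** $\tilde{\mathbb E}\,q(a_j,y_j)\ge0$ for every $j$ and every polynomial $q$ of degree at most two that is nonnegative on $\Gamma_j$.

**Definition 3.2 (Certification).** The intervals are *self-derived* if each $I_j$ contains every value of $a_j$, respectively $\tilde{\mathbb E}a_j$, allowed by the relaxation of the first $j-1$ neurons.

A network is *LP-certified* on $\Theta$ if, for some self-derived intervals, every relaxed pair $(\theta,x)$ lies in $\mathcal G$. It is *SDP-certified* if the same holds for every pair $(\tilde{\mathbb E}\theta,\tilde{\mathbb E}x)$.

We make the following remarks on these definitions.

- Condition (S1) makes the full moment matrix of all inputs and neurons positive semidefinite. Input constraints such as $\tilde{\mathbb E}\theta_i^2\le1$ follow from (S3) by adding identity neurons.
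- The LP is at least as strong as interval arithmetic, CROWN (ZWC+18) and the triangle relaxation. The SDP is at least as strong as the LP, the relaxations of (RSL18; BKLZ21), and that of (FMP20) with diagonal multipliers. Products of inequalities belonging to different neurons or inputs are not included.
- The test of (BP) also relaxes the constraint functions separately from the network. This only makes the test harder to pass.
- Some restriction on the intervals is necessary. If exact ranges were supplied, one identity neuron per linear constraint would decide feasibility.

**Open issue.** Given $\mathcal G$ and $\Theta$, does a certified network exist? If it does not, no architecture, data set or training method can make the verification-based condition succeed.

## 4 The Substitution Framework

We evaluate the network with different arithmetic, chosen so that the relaxation accepts the result. A certificate for the network is then also a certificate for this substitute. All proofs are in Appendix A.

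### 4.1 Substituting Chords

**Theorem 1.** *For any constraint family, some network is LP-certified on $\Theta$ if and only if some affine map is feasible on $\Theta$.*

The affine map is obtained from the network in one forward pass, by replacing each activation with one of its chords. In particular, the IPNNs certified in Table 5 of (BP) can be replaced by feasible affine maps, provided their intermediate bounds were self-derived.

### 4.2 Substituting Matrices

Let $T=(T_1,\dots,T_d)$ be Hermitian matrices of a common size, which need not commute. We run the network on $T$ by reading constants as multiples of the identity and applying each $\sigma_j$ to the eigenvalues of its argument. The output is a tuple $X=(X_1,\dots,X_n)$ of Hermitian matrices. For a unit vector $\varphi$, write
$$\langle T\rangle_\varphi=(\varphi^*T_1\varphi,\dots,\varphi^*T_d\varphi).$$

**Theorem 2.** *Suppose a network is SDP-certified on $\Theta$, and $\langle T\rangle_\varphi\in\Theta$ for every unit vector $\varphi$. Then*
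$$(\langle T\rangle_\varphi,\langle X\rangle_\varphi)\in\mathcal G\qquad\text{for every unit vector }\varphi.$$
*In particular, every linear equality or inequality valid on $\mathcal G$ holds for $(T,X)$, with inequalities read in the semidefinite order.*

Linear constraints can therefore be certified only if they have matrix solutions for all such $T$. This necessary condition does not involve the network. Anticommuting matrices give it a geometric form.

**Corollary 4.1.** *If some network is SDP-certified on $\Theta$, then on each full-dimensional ellipsoid contained in $\Theta$ some affine map is feasible.*

## 5 Performance Analysis

### 5.1 Exact Certifiable Radius

For $d\ge2$, let $\mathcal H_d$ be the family with one variable $x_S$ for each $S\subseteq\{1,\dots,d\}$ with $|S|\ge2$, and the $2^d$ constraints
$$1+v^\top\theta+\sum_{|S|\ge2}x_S\prod_{i\in S}v_i\ \ge\ 0,\qquad v\in\{\pm1\}^d. \tag{1}$$
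Its constraint sets are polytopes. They are nonempty on $[-1,1]^d$ and have nonempty interior when $\|\theta\|_\infty<1$.

**Theorem 3.** *Let a jointly convex family satisfy $\mathcal C_\theta\ne\emptyset$ on $[-1,1]^d$, and let $\Theta=[-\rho,\rho]^d$ with $\rho>0$.*

*(i) If $\rho\le1/d$, an affine map is LP-certified on $\Theta$.*

*(ii) If $\rho\le1/\sqrt d$, a network with a single layer of fewer than $2d$ ReLUs, together with identity neurons on the inputs, is SDP-certified on $\Theta$.*

*(iii) For $\mathcal H_d$, no network is LP-certified if $\rho>1/d$, and no network is SDP-certified if $\rho>1/\sqrt d$.*

The network in (ii) needs no training and uses feasible points for fewer than $4d$ inputs. In the worst case, no additional depth or width enlarges its certified box.

### 5.2 Polynomial Loss on a Family of Polynomial Size

The family $\mathcal H_d$ is exponentially large. The next one is small, and has the form $Ax=\theta$, $Gx\le h$ used in the verification experiments of (BP).

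**Theorem 4.** *For every $d=16^t$ with integer $t\ge1$, there is an explicit matrix $A\in\mathbb Q^{d\times d^2}$ with the following properties. For $\tau>0$, let*
$$\mathcal C_\theta=\{x:\ Ax=\theta,\ \|x\|_\infty\le\tau\},\qquad\Theta=[-1,1]^d.$$

*(i) A network $\psi$ with $\tfrac12\log_2d$ hidden layers and $d^2\log_2d$ ReLUs satisfies $A\psi(\theta)=\theta$ and $\|\psi(\theta)\|_\infty\le4$ on $\Theta$.*

*(ii) If $\tau<d^{1/4}$, no network is SDP-certified on $\Theta$.*

*(iii) If $\tau\ge\tfrac74d^{1/4}$, a network with two ReLU layers, together with identity neurons on the inputs, is SDP-certified on $\Theta$.*

*(iv) Suppose $\Theta$ is covered by axis-parallel boxes, on each of which some network is SDP-certified for all the constraints. Then there are at least $(d^{1/4}/\tau)^d$ boxes.*

For example, take $\tau=\tfrac12d^{1/4}$ and let $d$ grow. The network in (i) is a universally valid IPNN that uses a vanishing fraction of the permitted range of every variable. Still, neither it nor any other network can be certified. For a fixed $\tau>4$, splitting the domain into certifiable boxes takes $d^{\Omega(d)}$ pieces.

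### 5.3 A More General Verification Condition

Suppose the argument of a ReLU can be written as $a_j=p-q$, where the affine forms $p$ and $q$ are nonnegative on the relaxation of the earlier neurons. Then the true network satisfies
$$y_j\le p. \tag{2}$$
We call (2) a *difference cut*. Given $p$ and $q$, its premise is checked by two linear programs when $\Theta$ is a box and the earlier constraints are linear.

**Theorem 5.** *Let $\Theta$ be a full-dimensional box. For any constraint family, the following are equivalent.*

*(a) Some convex subset of $\mathcal G$ projects onto $\Theta$.*

*(b) Some network with $2^d-d-1$ ReLUs is certified by the constraints $\theta\in\Theta$, $y_j\ge0$, $y_j\ge a_j$, and two difference cuts per neuron.*

Any certificate that places a convex relaxation of the network's graph inside $\mathcal G$ implies (a). The test in (b) is thus as general as any test of that kind. It certifies $\mathcal H_d$ on the full cube with as many neurons as decision variables.

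### 5.4 Discussions

**Meaning of a failed test.** A failed test can reflect the constraints rather than the training. Theorem 1 lets one check this before training, by searching for a feasible affine map. Corollary 4.1 gives a necessary check of the same kind for the SDP.

**Separate tests for separate constraints.** The substitutes in Theorems 1 and 2 do not depend on the intervals. Both theorems therefore also apply when each constraint is tested on $\Theta$ with its own self-derived intervals.

## 6 A Two-Parameter Example

Let $\Theta=[-1,1]^2$ and $b\ge1$, and consider
$$|\theta_1+\theta_2|-b\ \le\ x\ \le\ b-|\theta_1-\theta_2|.$$
Since $|\theta_1+\theta_2|+|\theta_1-\theta_2|\le2$, the map $x=1-|\theta_1-\theta_2|$ is feasible with margin $b-1$. It needs one ReLU. Dividing by $b$ turns the problem into $\mathcal H_2$ with $\rho=1/b$, so Theorems 3 and 5 give Table 2.

Table 2: Exact thresholds in the example.

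| Test | Some network passes exactly when |
|---|---|
| Single-neuron LP | $b\ge2$ |
| Single-neuron SDP | $b\ge\sqrt2$ |
| LP with difference cuts | $b\ge1$ |

At $b=1.4$, every constraint set is an interval of length at least $0.8$, and both single-neuron tests reject every network.

## 7 Conclusion and Limitation

Single-neuron LP verification certifies exactly the families that affine maps solve. Single-neuron SDP verification is stronger, but it certifies linear constraints only when they remain solvable for noncommuting inputs. Both limits apply to networks of any size.

The results have three limitations.

1. The lower bounds do not cover branching on neurons, cuts coupling several neurons or inputs, higher-order moment relaxations, or a different input partition for each constraint.
2. Theorem 2 is a necessary condition. We have not characterized all SDP-certifiable families.
3. The network in Theorem 5 is exponential in $d$. It remains open which structured families, such as power flow problems, admit small networks certified by difference cuts.

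# Appendices

## A Proof for Main Results

### A.1 Proof for Theorem 1

A feasible affine map is a certified network with no neurons.

Conversely, take an LP-certified network. We construct affine functions $Y_j(\theta)$ such that, for every $\theta\in\Theta$, the point $(\theta,Y_1(\theta),\dots,Y_j(\theta))$ lies in the relaxation of the first $j$ neurons. For $j=0$ there is nothing to prove.

Given $Y_1,\dots,Y_{j-1}$, substitute them into $a_j$ to obtain an affine function $A_j(\theta)$. Its range $J_j=A_j(\Theta)$ is a compact interval. Since the intervals are self-derived, $J_j\subseteq I_j$.

Let $h_j$ be the affine function that agrees with $\sigma_j$ at the endpoints of $J_j$, taken constant if $J_j$ is a point. Put $Y_j=h_j\circ A_j$. Then $(A_j(\theta),Y_j(\theta))$ lies on a chord of $\Gamma_j$, which completes the induction.

Substituting all $Y_j$ into the output gives an affine map. Its graph over $\Theta$ consists of relaxed pairs and hence lies in $\mathcal G$. □

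### A.2 Proof for Theorem 2 and Corollary 4.1

Let $A_j$ and $Y_j=\sigma_j(A_j)$ be the matrices produced at neuron $j$. Write $z=(\theta,y)$ and $Z=(T,Y)$. For a unit vector $\varphi$, define a functional on monomials by
$$\tilde{\mathbb E}_\varphi1=1,\qquad \tilde{\mathbb E}_\varphi z_i=\varphi^*Z_i\varphi,\qquad \tilde{\mathbb E}_\varphi z_iz_l=\operatorname{Re}\varphi^*Z_iZ_l\varphi.$$
The last expression is symmetric in $i,l$ because the matrices are Hermitian. For affine $p$ and $p'$, linearity gives
$$\tilde{\mathbb E}_\varphi[pp']=\operatorname{Re}\varphi^*p(Z)p'(Z)\varphi. \tag{3}$$
Thus $\tilde{\mathbb E}_\varphi p^2=\|p(Z)\varphi\|^2\ge0$, which is (S1). Condition (S2) holds by assumption.

We prove (S3) by induction on $j$, simultaneously for all $\varphi$. Suppose it holds for the first $j-1$ neurons. Since the intervals are self-derived,
$$\varphi^*A_j\varphi=\tilde{\mathbb E}_\varphi a_j\in I_j\qquad\text{for every unit }\varphi.$$
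Taking eigenvectors shows that all eigenvalues of $A_j$ lie in $I_j$.

Write $A_j=\sum_\lambda\lambda\Pi_\lambda$ with spectral projections $\Pi_\lambda$. Then $Y_j=\sum_\lambda\sigma_j(\lambda)\Pi_\lambda$. For every $q$ as in (S3), equation (3) gives
$$\tilde{\mathbb E}_\varphi\,q(a_j,y_j)=\sum_\lambda\|\Pi_\lambda\varphi\|^2\,q(\lambda,\sigma_j(\lambda))\ge0.$$
This completes the induction.

Every $\tilde{\mathbb E}_\varphi$ therefore lies in the SDP relaxation, and certification gives $(\langle T\rangle_\varphi,\langle X\rangle_\varphi)\in\mathcal G$. A Hermitian matrix with a nonnegative quadratic form is positive semidefinite, and one with a vanishing form is zero. This proves Theorem 2.

For the corollary, write the ellipsoid as $\{c+U\xi:\|\xi\|\le1\}$ with $U$ invertible. Take traceless Hermitian matrices $\gamma_1,\dots,\gamma_{d+1}$ satisfying
$$\gamma_i\gamma_l+\gamma_l\gamma_i=2\delta_{il}I.$$
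For example, let $\gamma_i$ be the Kronecker product of $i-1$ copies of $\operatorname{diag}(1,-1)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $d+1-i$ identity factors. Put $\gamma=(\gamma_1,\dots,\gamma_d)$.

We claim that $\langle\gamma\rangle_\varphi$ ranges over exactly the unit ball. It lies in the ball because $(g\cdot\gamma)^2=\|g\|^2I$ for every $g\in\mathbb R^d$.

Conversely, extend a point $\xi$ of the ball to a unit vector $\xi'\in\mathbb R^{d+1}$. The matrix $B=\sum_i\xi_i'\gamma_i$ is a traceless involution, so it has a unit eigenvector $\varphi$ with eigenvalue $1$. The identity $\gamma_iB+B\gamma_i=2\xi_i'I$ then gives $\langle\gamma\rangle_\varphi=\xi$.

Now run the network on $T=cI+U\gamma$. A matrix $\alpha I+g\cdot\gamma$ has at most two eigenvalues, so every function of it equals an affine function of it. Hence all neurons stay in the real span of $I,\gamma_1,\dots,\gamma_d$, and the output has the form $X=x_0I+W\gamma$.

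By Theorem 2, $x_0+W\xi\in\mathcal C_{c+U\xi}$ whenever $\|\xi\|\le1$. This is the required affine map. □

### A.3 Proof for Theorem 3

**Parts (i) and (ii).** Let $N$ be the power of two with $d\le N<2d$. Take $d$ columns of a Hadamard matrix of order $N$, and let $v_1,\dots,v_N\in\{\pm1\}^d$ be the resulting rows. Then $\frac1N\sum_lv_lv_l^\top=I$.

Choose $x_l^\pm\in\mathcal C_{\pm v_l}$. Given quantities $w_l$ with average $\bar w$, put
$$p_l^\pm=\frac{1\pm v_l^\top\theta+w_l-\bar w}{2N},\qquad x=\sum_l(p_l^+x_l^++p_l^-x_l^-).$$
For all values of $\theta$ and $w$,
$$\sum_l(p_l^++p_l^-)=1,\qquad\sum_l(p_l^+-p_l^-)v_l=\theta.$$
By joint convexity, $(\theta,x)\in\mathcal G$ whenever all the weights are nonnegative.

For (i), take $w_l=0$. The weights are nonnegative because $|v_l^\top\theta|\le\rho d\le1$.

For (ii), take $w_l=2\,\mathrm{ReLU}(v_l^\top\theta)-v_l^\top\theta$. Give the identity neurons the interval $[-\rho,\rho]$. Condition (S3) yields
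$$\tilde{\mathbb E}\theta_i^2\le\rho^2,\qquad\tilde{\mathbb E}w_l\ge|\tilde{\mathbb E}v_l^\top\theta|,\qquad\tilde{\mathbb E}w_l^2=\tilde{\mathbb E}(v_l^\top\theta)^2.$$
By (S1) and the Cauchy–Schwarz inequality,
$$(\tilde{\mathbb E}\bar w)^2\le\frac1N\sum_l\tilde{\mathbb E}w_l^2=\sum_i\tilde{\mathbb E}\theta_i^2\le\rho^2d\le1.$$
Hence $\tilde{\mathbb E}p_l^\pm\ge0$, and $(\tilde{\mathbb E}\theta,\tilde{\mathbb E}x)\in\mathcal G$.

**Part (iii).** Let $p_v(\theta,x)$ be $2^{-d}$ times the left side of (1). Orthogonality of the sign monomials gives
$$\sum_vp_v=1,\qquad\sum_vp_vv=\theta,\qquad\sum_vp_v\prod_{i\in S}v_i=x_S. \tag{4}$$
In particular, feasible points satisfy $|x_S|\le1$. The choice $x_S=\prod_{i\in S}\theta_i$ gives $p_v=2^{-d}\prod_i(1+v_i\theta_i)$. This proves the properties stated after (1).

Substitute an affine map $x(\theta)$, and write $p_v=\pi_v+q_v^\top\theta$. By (4), $\sum_v\pi_v=1$ and $\sum_vvq_v^\top=I$. Taking traces gives $\sum_vq_v^\top v=d$.

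If the map is feasible at every point $-rv$, where $r>0$, then $r\,q_v^\top v\le\pi_v$ for all $v$. Summing yields $rd\le1$.

For an LP-certified network, Theorem 1 allows $r=\rho$. For an SDP-certified network, Corollary 4.1 applied to the ball of radius $\rho$ allows $r=\rho/\sqrt d$. These give $\rho\le1/d$ and $\rho\le1/\sqrt d$, respectively. □

### A.4 Proof for Theorem 4

Put $k=\sqrt d$, which is a power of four.

**Sign vectors.** Index $k$ coordinates by the field $\mathbb F_k$. For each $(\beta,\beta')\in\mathbb F_k^2$, define
$$u_\alpha=(-1)^{\operatorname{Tr}(\beta\alpha+\beta'\alpha^3)},\qquad\alpha\in\mathbb F_k,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Let $\mathcal U$ be this list of $k^2$ vectors.

The average of a product of coordinates vanishes unless their indices satisfy $\sum\alpha=\sum\alpha^3=0$. Two distinct indices have nonzero sum. If four distinct indices have sum zero, their cubes sum to
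$$(\alpha_1+\alpha_2)(\alpha_1+\alpha_3)(\alpha_2+\alpha_3)\ne0.$$
The second and fourth moments are therefore those of independent signs. For $z\in\mathbb R^k$,
$$\operatorname{avg}_u(u^\top z)^2=\|z\|^2,\qquad\operatorname{avg}_u(u^\top z)^4\le3\|z\|^4. \tag{5}$$

Index the $d^2$ decision variables by $(u,v)\in\mathcal U^2$, and write $\|x\|_{L^2}^2=\operatorname{avg}_{u,v}x_{uv}^2$. For a real $k\times k$ matrix $Z$, define
$$(\Phi Z)_{uv}=u^\top Zv,\qquad\Phi^*x=\operatorname{avg}_{u,v}x_{uv}\,uv^\top.$$
By (5), $\Phi$ is an isometry from the Frobenius norm to $L^2$. Its adjoint $\Phi^*$ is thus a contraction, and $\Phi^*\Phi=I$.

Let $Z_\alpha$ denote the rows of $Z$. Using (5) and the triangle inequality in $L^2$,
$$\operatorname{avg}_{u,v}(u^\top Zv)^4\le3\operatorname{avg}_v\Big(\sum_\alpha(Z_\alpha v)^2\Big)^2\le3\Big(\sum_\alpha\sqrt3\,\|Z_\alpha\|^2\Big)^2=9\|Z\|_F^4.$$
Since also $\|u\|\|v\|=k$, we have, with squares taken entrywise,
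$$\|(\Phi Z)^2\|_{L^2}\le3\|Z\|_F^2,\qquad\|\Phi Z\|_\infty\le k\|Z\|_F. \tag{6}$$

**The constraint matrix.** Let $P_1,\dots,P_d$ be all Kronecker products of $\log_2k$ factors chosen from
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
These are orthogonal matrices, with Frobenius inner products $\langle P_i,P_l\rangle=k\delta_{il}$. They form a basis of $\mathbb R^{k\times k}$. Define
$$(Ax)_i=\sqrt k\,\operatorname{avg}_{u,v}(u^\top P_iv)\,x_{uv},\qquad Z(\theta)=k^{-3/2}\sum_i\theta_iP_i.$$
Then $A$ is rational, and
$$Ax=\theta\iff\Phi^*x=Z(\theta),\qquad\|Z(\theta)\|_F^2=\|\theta\|^2/d. \tag{7}$$

**Part (i).** Let $\operatorname{clip}_\lambda$ truncate each entry to $[-\lambda,\lambda]$. It uses two ReLUs per entry, and
$$|z-\operatorname{clip}_\lambda z|=(|z|-\lambda)_+\le z^2/(4\lambda).$$
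Start with $Z^{(0)}=Z(\theta)$. For $r=0,\dots,K-1$, where $K=\log_2k$, put
$$\lambda_r=\tfrac32\,2^{-r},\qquad c^{(r)}=\operatorname{clip}_{\lambda_r}(\Phi Z^{(r)}),\qquad Z^{(r+1)}=Z^{(r)}-\Phi^*c^{(r)}.$$
Since $Z^{(r+1)}=\Phi^*(\Phi Z^{(r)}-c^{(r)})$, inequality (6) gives
$$\|Z^{(r+1)}\|_F\le\frac{3\|Z^{(r)}\|_F^2}{4\lambda_r}.$$
By (7) and induction, $\|Z^{(r)}\|_F\le2^{-r}$.

Output $x=\sum_{r<K}c^{(r)}+\Phi Z^{(K)}$. Then $\Phi^*x=Z(\theta)$ and $\|x\|_\infty\le3+k2^{-K}=4$. The network has $K$ hidden layers of $2d^2$ ReLUs each.

**Parts (ii) and (iv).** Suppose a network is SDP-certified on a box with center $c$ and half-widths $r_1,\dots,r_d$. Put
$$T_i=c_iI+r_i\begin{pmatrix}0&P_i\\P_i^\top&0\end{pmatrix}.$$
The eigenvalues of $T_i$ are $c_i\pm r_i$, so $\langle T\rangle_\varphi$ always lies in the box. Theorem 2 gives real symmetric matrices $X_{uv}$ with
$$\|X_{uv}\|_{\rm op}\le\tau,\qquad\sqrt k\,\operatorname{avg}_{u,v}(u^\top P_iv)X_{uv}=T_i.$$
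Let $B_{uv}$ be the upper right block of $X_{uv}$. Then $\|B_{uv}\|_{\rm op}\le\tau$ and
$$\sqrt k\,\operatorname{avg}_{u,v}(u^\top P_iv)B_{uv}=r_iP_i.$$
Take the inner product with $P_i$ and sum over $i$. The basis expansion $\sum_i(u^\top P_iv)P_i=k\,uv^\top$ gives
$$k\sum_ir_i=k^{3/2}\operatorname{avg}_{u,v}u^\top B_{uv}v\le k^{5/2}\tau.$$
Therefore
$$\frac1d\sum_ir_i\le\tau d^{-1/4}. \tag{8}$$
Taking all $r_i=1$ proves (ii). By (8) and the arithmetic–geometric mean inequality, a certified box has volume at most $(2\tau d^{-1/4})^d$. The cube has volume $2^d$, which proves (iv).

**Part (iii).** Let $\lambda=\sqrt k$. Define, entrywise,
$$a=\Phi Z(\theta),\quad y=\mathrm{ReLU}(a-\lambda),\quad b=a-y,\quad y'=\mathrm{ReLU}(-b-\lambda),\quad c=b+y'.$$
Output $x=c+\Phi\Phi^*(a-c)$. The equation $\Phi^*x=Z(\theta)$ holds for all values of the neurons, so $A\tilde{\mathbb E}x=\tilde{\mathbb E}\theta$.

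Condition (S3) gives $\tilde{\mathbb E}b\le\lambda$. We may therefore use $-2\lambda$ as the lower endpoint of each interval in the second layer. On the ReLU graph over such an interval, $c=\max(b,-\lambda)\in[-\lambda,\lambda]$. Hence $\|\tilde{\mathbb E}c\|_\infty\le\lambda$.

Each of the following inequalities holds on the graph of a single neuron:
$$0\le y\le\frac{a^2}{4\lambda},\qquad b^2\le a^2,\qquad0\le y'\le\frac{b^2}{4\lambda}.$$
Since $a-c=y-y'$, condition (S3) gives $|\tilde{\mathbb E}(a-c)|\le\tilde{\mathbb E}a^2/(4\lambda)$ entrywise.

By (S1), we can write $\tilde{\mathbb E}\theta\theta^\top=\sum_l\xi_l\xi_l^\top$. The identity neurons, with intervals $[-1,1]$, give $\sum_l\|\xi_l\|^2\le d$. Since $\tilde{\mathbb E}a^2=\sum_l(\Phi Z(\xi_l))^2$, equations (6) and (7) give $\|\tilde{\mathbb E}a^2\|_{L^2}\le3$. Using (6) once more,
$$\|\tilde{\mathbb E}x\|_\infty\le\lambda+k\,\|\tilde{\mathbb E}(a-c)\|_{L^2}\le\lambda+\frac{3k}{4\lambda}=\tfrac74d^{1/4}.\qquad\square$$

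### A.5 Proof for Theorem 5

Under (b), the relaxed pairs $(\theta,x)$ form a convex subset of $\mathcal G$. This set contains the true graph over $\Theta$, which proves (a).

Assume (a), and rescale so that $\Theta=[0,1]^d$. For $i=0,\dots,d$, we construct affine forms $p_v$ in the inputs and neurons, indexed by $v\in\{0,1\}^i$. They will be nonnegative on the relaxation and satisfy identically
$$\sum_vp_v=1,\qquad\sum_vp_vv=(\theta_1,\dots,\theta_i). \tag{9}$$
For $i=0$, take the constant $1$.

Given the forms for some $i<d$, list them as $p_1,\dots,p_M$, where $M=2^i$. Put $Q_j=\sum_{l>j}p_l$, so that $Q_0=1$. Define
$$r_0=\theta_{i+1},\qquad r_j=\mathrm{ReLU}(r_{j-1}-p_j)\quad(1\le j<M),\qquad r_M=0.$$
We claim that, on the relaxation,
$$0\le r_j\le Q_j,\qquad0\le r_{j-1}-r_j\le p_j\qquad(1\le j\le M). \tag{10}$$

Initially $0\le r_0\le Q_0$. Suppose $0\le r_{j-1}\le Q_{j-1}$ and $j<M$. The argument of $r_j$ is a difference of nonnegative forms in two ways:
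$$r_{j-1}-p_j=Q_j-(Q_{j-1}-r_{j-1}).$$
The two difference cuts give $r_j\le r_{j-1}$ and $r_j\le Q_j$. Together with $r_j\ge0$ and $r_j\ge r_{j-1}-p_j$, they prove (10) for this $j$. For $j=M$, the claim follows from $0\le r_{M-1}\le Q_{M-1}=p_M$.

If $p_j$ belongs to the vertex $v$, set
$$p_{(v,1)}=r_{j-1}-r_j,\qquad p_{(v,0)}=p_j-p_{(v,1)}.$$
These forms are nonnegative by (10). The forms $p_{(v,1)}$ sum to $\theta_{i+1}$, so (9) holds for $i+1$. The total number of neurons is $\sum_{i<d}(2^i-1)=2^d-d-1$.

Finally, choose a point $(v,x_v)$ of the convex set in (a) over each vertex $v$, and output $x=\sum_vp_vx_v$. By (9), every relaxed pair $(\theta,x)$ is a convex combination of the points $(v,x_v)$. It therefore lies in $\mathcal G$. □
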